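# A PHASE TRANSITION FOR GRAPH PROPAGATION WITH MATRIX COUPLINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With scalar edge weights, Friedkin–Johnsen propagation is an averaging operation, so no output exceeds the largest input. With matrix-valued couplings this fails. We ask how much a network can amplify its inputs. For graphs with $m$ edges whose couplings have eigenvalues in $[1,\kappa]$, we find a sharp transition when the weight placed on neighbors equals $2\sqrt\kappa/(\kappa+1)$. Below this threshold, the worst-case amplification tends to an explicit constant. At the threshold it is $\Theta(\log m/\log\log m)$. Above it, the amplification is $m^{\gamma+o(1)}$, and we give an exact formula for $\gamma\in(0,1/2)$. Two topics suffice for all lower bounds. We then show that $\gamma$ is also the optimal exponent for repairing the equilibrium under node-value updates. In particular, above the threshold no algorithm has a variation-sensitive work bound independent of the size of the graph.

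## 1 INTRODUCTION

Local algorithms for graph propagation rely on small errors staying small. A push algorithm leaves a little residual at every node, and its output is accurate because propagating these residuals can only average them. When nodes carry vectors and edges carry matrices, averaging is no longer available. A matrix-weighted mean can be longer than each of the vectors it combines, and a network might compound this effect over many hops.

We study this effect in the vector-valued Friedkin–Johnsen (FJ) model (Friedkin & Johnsen, 1990), in the form used by Anonymous (2026). Each node $v$ has an innate opinion $s_v\in\mathbb R^p$, and each edge has a symmetric coupling $W_{uv}=W_{vu}$. The equilibrium $z^*=\mathcal Ks$ satisfies

$$z_v^*=\alpha s_v+\beta S_v^{-1}\sum_{u\in N(v)}W_{vu}z_u^*,\qquad S_v:=\sum_{u\in N(v)}W_{vu},\qquad \beta:=1-\alpha. \tag{1}$$

Under an assumption on the entrywise absolute value of the transfer matrix, Anonymous (2026) shows that push with threshold $\tau$ has error at most $C_\infty\tau$, where $C_\infty=\|\mathcal K\|_\infty$. That work evaluates $C_\infty$ only for diagonal couplings, where it equals one. This leads to our question: *if every coupling is well conditioned, how large can this constant be?* Equivalently, how extreme can an expressed opinion become when every innate opinion is moderate?

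**Our Contribution.** Suppose $I\preceq W_{uv}\preceq\kappa I$ on every edge. The *amplification* $\Gamma$ of an instance is the largest Euclidean length of an equilibrium opinion when all innate opinions have length at most one. It is within a factor $\sqrt p$ of $C_\infty$. Let $\Gamma(m)$ be its supremum over instances with at most $m$ edges, and put

$$c:=\frac{2\sqrt\kappa}{\kappa+1}.$$

**Theorem 1.1.** *Fix $\alpha\in(0,1)$, $\kappa>1$ and $p\ge2$.*

*(a) If $\beta<c$, then $\sup_m\Gamma(m)=\alpha c/(c-\beta)$.*

*(b) If $\beta=c$, then $\Gamma(m)=\Theta(\log m/\log\log m)$.*

*(c) If $\beta>c$, then $m^{\gamma-o(1)}\le\Gamma(m)\le O(m^\gamma)$, where*

$$\gamma:=\frac12-\inf_{t>0}\frac1{2t}\operatorname{arccosh}\frac{\sqrt{1+c^2\sinh^2t}}{\beta}\ \in\Big(0,\frac{1-c}2\Big]. \tag{2}$$

*Every exponent below $\gamma$ is attained on graphs of bounded degree. None of these bounds depends on $p$.*

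The transition occurs at mild anisotropy. For $\alpha=0.1$, amplification is bounded exactly when $\kappa<2.545\ldots$, and $\kappa=10$ gives $\gamma\approx0.11$. For fixed $\kappa$, we have $\gamma\to(1-c)/2$ as $\alpha\to0$. For fixed $\alpha$, we have $\gamma\to1/2$ as $\kappa\to\infty$. The only earlier general bound we know is $\Gamma\le\sqrt{2\kappa m}$, which follows from the standard spectral estimate (Section 2).

Sections 3–5 prove Theorem 1.1. Section 6 removes the assumption of Anonymous (2026) for these couplings and shows that, when $\beta>c$, the optimal repair cost per unit of variation is $m^{\gamma+o(1)}$.

**Our Techniques.** We reduce the problem to a single edge. Testing Equation (1) against $|z_v|^{\nu-2}z_v$ gives a sum of edge terms, and we determine exactly when every such term is nonnegative. Nonnegativity bounds the $\nu$-th moment of the equilibrium, and hence its maximum. Conversely, from one edge with a negative term we build an entire network out of rotated and reflected copies of that edge. Opinions grow geometrically from layer to layer, and the negativity says precisely that they grow faster than the $\nu$-th root of the network's size. Both bounds therefore come from the same inequality.

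**Additional Related Work.** Multidimensional FJ models are studied by Parsegov et al. (2016), Banihashem et al. (2025) and Tellechea Coluccio et al. (2026). The last of these uses convex combinations of scalar coordinates, so it has no amplification. That a single matrix-weighted average can leave the convex hull is classical (Chamberlain & Leamer, 1976). Hansen & Ghrist (2019) prove a maximum modulus principle when edges carry orthogonal maps.

The closest analytic work concerns elliptic systems. Cialdea & Maz'ya (2006) show that $\sum_h\partial_h(A^h\partial_h)$, with symmetric positive definite $A^h$ of condition number $\kappa$, is $L^\nu$-dissipative exactly when $|1-2/\nu|\le c$; see also Carbonaro & Dragičević (2020). We borrow their test function, and their condition is the case $b=1$ of Lemma 4.1. The phase transition comes from the case $b<1$, in which opinions make finite jumps across edges. Our construction is similar in spirit to De Giorgi's (1968) unbounded solution of an elliptic system.

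Recent local algorithms nearly eliminate the dependence of PageRank computation on $\alpha$ (Cui et al., 2026; Li et al., 2026). They concern scalar weights, for which $\Gamma=1$.

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|x\|:=\max_v|x_v|$ for a stacked vector $x=(x_v)_{v\in V}$. Thus $\Gamma=\max_{\|s\|\le1}\|\mathcal Ks\|$. A symmetric matrix is *admissible* if its eigenvalues lie in $[1,\kappa]$. Put $\bar c:=(\kappa-1)/(\kappa+1)$, so that $c^2+\bar c^2=1$. In Theorem 1.1 and its proof, implicit constants may depend on $\alpha$ and $\kappa$.

**Friedkin–Johnsen model.** The graph $G=(V,E)$ is simple and undirected, with $n$ nodes, $m$ edges and degrees $d_v\ge1$. All couplings are admissible. Scaling all couplings together does not change Equation (1), so every instance with positive definite couplings is covered for some $\kappa$.

Let $\mathcal S:=\operatorname{diag}(S_v)$, $\mathcal W:=(W_{uv})$ and $\mathcal L:=\mathcal S-\beta\mathcal W$. Equation (1) reads $\mathcal Lz^*=\alpha\mathcal Ss$, that is,

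$$\sum_{u\in N(v)}W_{vu}(z^*_v-\beta z^*_u)=\alpha S_vs_v. \tag{3}$$

We have

$$\langle x,\mathcal Lx\rangle=\alpha\langle x,\mathcal Sx\rangle+\beta\sum_{uv\in E}\langle x_u-x_v,W_{uv}(x_u-x_v)\rangle. \tag{4}$$

Hence $\mathcal L\succeq\alpha\mathcal S\succeq\alpha I$ and $\mathcal K=\alpha\mathcal L^{-1}\mathcal S$. For $z=\mathcal Ks$, this gives $\langle z,\mathcal Sz\rangle\le\langle z,\mathcal Ss\rangle$. By Cauchy–Schwarz,

$$\|z\|^2\le\langle z,\mathcal Sz\rangle\le\langle s,\mathcal Ss\rangle. \tag{5}$$

In particular, $\Gamma\le\sqrt{2\kappa m}$.

**Dynamic problem.** Initially $s=0$; other initial opinions can be inserted as updates. Update $t\in\{1,\dots,T\}$ adds $\Delta_t$ to $s_{i_t}$. After each update, an algorithm must explicitly store $q$ with $\|q-z^*\|\le\varepsilon$. The *variation* of the sequence is $\mathcal V:=\sum_td_{i_t}|\Delta_t|$.

**Computational model.** We count operations on $p$-vectors and $p\times p$ blocks in exact arithmetic. A push at $u$ costs $d_u$. Randomized algorithms may draw uniform, geometric and Gaussian variables at unit cost.

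## 3 WARMUP: ONE AVERAGING STEP

For admissible $W$, we have $(W-I)(\kappa I-W)\succeq0$. Therefore $(\kappa+1)\langle x,Wx\rangle\ge|Wx|^2+\kappa|x|^2$, which yields Kantorovich's inequality

$$\langle x,Wx\rangle\ge c\,|x|\,|Wx|. \tag{6}$$

Equality holds for $W=\operatorname{diag}(1,\kappa)$ and $x=(\sqrt\kappa,1)$.

Let $w$ be a unit vector and $x=S_v^{-1}w$. Then

$$\Big\langle w,S_v^{-1}\sum_uW_{vu}z_u\Big\rangle\le\|z\|\sum_u|W_{vu}x|\le\|z\|\frac{\langle x,S_vx\rangle}{c|x|}\le\frac{\|z\|}c.$$

Equation (1) now gives $\|z^*\|\le\alpha\|s\|+(\beta/c)\|z^*\|$. This proves the upper bound in Theorem 1.1(a).

A tree with large branching realizes almost the full factor $1/c$ at every level.

**Lemma 3.1.** *Let $H,k\ge1$ be integers and $f_H:=\alpha\sum_{j=0}^{H-1}(\beta/c)^j$. Some instance on a tree with at most $2(2k)^H$ edges has*

$$\Gamma\ge\frac{f_H}{1+\kappa f_H/(\alpha k)}.$$

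The proof is in Appendix A. For $\beta<c$, letting $k\to\infty$ and then $H\to\infty$ completes part (a). For $\beta=c$, taking $k=H$ gives $\Gamma\ge\alpha H/(1+\kappa)$, which is the lower bound in part (b).

## 4 UPPER BOUNDS AT AND ABOVE THE THRESHOLD

**The edge inequality.** For $\beta\ge c$, the one-step argument gives no bound. It overlooks that a node with a large opinion is also pulled back by its neighbors. To account for both ends of an edge, define, for $\nu\ge2$ and $b\in[0,1]$,

$$E_{\nu,b}(x,y;W):=|x|^{\nu-2}\langle x,W(x-by)\rangle+|y|^{\nu-2}\langle y,W(y-bx)\rangle.$$

Take the inner product of Equation (3) with $|z_v|^{\nu-2}z_v$, where $z=z^*$, and sum over $v$. This gives

$$\sum_{uv\in E}E_{\nu,\beta}(z_u,z_v;W_{uv})\le\alpha\kappa\sum_vd_v|z_v|^{\nu-1}|s_v|. \tag{7}$$

**Lemma 4.1.** *In every dimension $p\ge2$, we have $E_{\nu,b}(x,y;W)\ge0$ for all $x,y$ and all admissible $W$ if and only if*

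$$b\le b(\nu):=\inf_{t\ge0}\frac{\sqrt{1+c^2\sinh^2t}}{\cosh((1-2/\nu)t)}.$$

**Proof overview.** Slack in the edge inequality gives a moment bound (Lemma 4.2). Lemma 4.3 determines when there is slack. At the last permissible exponent there is none, and Lemma 4.4 instead finds one edge with a large positive term at the most extreme node. All four lemmas are proved in Appendix B.

**Lemma 4.2.** *If $\beta<b(\nu)$ and $\|s\|\le1$, then*

$$\Big(\sum_vd_v|z_v^*|^\nu\Big)^{1/\nu}\le\frac{\alpha\kappa\,(2m)^{1/\nu}}{1-\beta/b(\nu)}.$$

**Lemma 4.3.** *(i) As $\nu\to\infty$, we have $1-c/b(\nu)=\Omega(\log\nu/\nu)$.*

*(ii) If $\beta>c$, then $0<\gamma\le(1-c)/2$. Moreover, $\beta\le b(\nu)$ if and only if $\nu\le1/\gamma$, and $\beta<b(\nu)$ whenever $\nu<1/\gamma$.*

**Lemma 4.4.** *If $\beta>c$, then $\Gamma(m)=O(m^\gamma)$.*

For $\beta=c$, Lemmas 4.2 and 4.3(i) with $\nu=\ln m$ give $\Gamma(m)=O(\log m/\log\log m)$. This completes Theorem 1.1(b).

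## 5 TIGHTNESS OF THE EXPONENT

**Theorem 5.1.** *Let $\beta>c$ and $\nu>1/\gamma$. There are constants $D$ and $a>0$, depending only on $\alpha,\kappa,\nu$, such that for every large $m$ some instance with $p=2$, maximum degree at most $D$ and at most $m$ edges has $\Gamma\ge a\,m^{1/\nu}$.*

Padding the couplings with an identity block extends this to every $p\ge2$. Together with Lemma 4.4, it proves Theorem 1.1(c).

For intuition, take an edge that violates Lemma 4.1. Its endpoint opinions differ by an angle $\theta$ and a length ratio $\rho>1$. The edge pulls the longer opinion outward and the shorter one inward. A node is balanced if it is the longer endpoint $R$ times as often as it is the shorter one, for a suitable ratio $R$. The violation is equivalent to $R<\rho^\nu$. Thus $H$ layers give amplification about $\rho^H$ with about $R^H$ edges. Mirror-image edges cancel the sideways forces. Appendix C gives the construction, including the treatment of nonintegral $R$.

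## 6 THE COST OF REPAIR

**Amplification and sensitivity.** Let $\delta$ be the change in the equilibrium caused by an update $(i,\Delta)$. The matrix $\mathcal{SK}=\alpha\mathcal S\mathcal L^{-1}\mathcal S$ is symmetric, so $\sum_v\langle s_v,S_v\delta_v\rangle=\langle(\mathcal Ks)_i,S_i\Delta\rangle$ for every $s$. Maximizing over $\|s\|\le1$ gives

$$\sum_v|S_v\delta_v|\le\Gamma\,|S_i\Delta|,\qquad\text{with equality for some } i \text{ and }\Delta\ne0. \tag{8}$$

Thus $\Gamma$ also measures how much output one update can change. This yields a lower bound for every algorithm, whatever its preprocessing.

**Theorem 6.1.** *For every instance of maximum degree $D$ and every $T$, there is an oblivious sequence of $T$ updates with $\mathcal V\ge3\varepsilon T/\sqrt\kappa$ on which every correct execution makes at least*

$$\frac{\Gamma}{3\kappa D(1+\ln n)}\cdot\frac{\mathcal V}{\varepsilon}$$

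*changes to blocks of $q$.*

**Push.** The algorithm of Anonymous (2026) maintains $z^*=q+\mathcal Kr$. An update adds $\Delta$ to $s_i$ and $r_i$. A push at $u$ with $\xi=r_u$ adds $\alpha\xi$ to $q_u$, clears $r_u$, and adds $\beta S_v^{-1}W_{vu}\xi$ to each neighboring $r_v$. We use the Euclidean test $|r_u|>\tau$. We also split each update into $\lceil|\Delta|/\tau\rceil$ equal pieces, and after each piece we push until $\|r\|\le\tau$.

**Theorem 6.2.** *For any order of pushes, this algorithm maintains $\|q-z^*\|\le\Gamma\tau$ with total push work at most $3\kappa\Gamma\,\mathcal V/(\alpha\tau)$.*

The earlier analysis assumes that the entrywise absolute value of $\beta\mathcal S^{-1}\mathcal W$ has spectral radius below one. That assumption can fail for every $\kappa>1$. Take an even cycle with alternating couplings $(I\pm\bar cQ)/(1-\bar c)$, where $Q$ is a symmetric orthogonal matrix with entries $\pm1/\sqrt p$. Every absolute row sum equals $\beta(1+\bar c(p-1)/\sqrt p)$, which exceeds one when $p$ is a large power of two. In contrast, for $\beta<c$, Theorem 6.2 gives error $\varepsilon$ with push work $O(\mathcal V/\varepsilon)$ on every graph and in every dimension.

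**Matching the lower bound.** To guarantee error $\varepsilon$, Theorem 6.2 pays for $\Gamma$ twice. One factor can be removed by keeping the error Gaussian, since independent noise is controlled by Equation (4) rather than by $\Gamma$. Maintaining a sample under updates is the idea of dynamic sampling (Feng et al., 2019). We implement it with a variant of the reflection-maximal coupling (Bou-Rabee et al., 2020).

**Theorem 6.3.** *Given $T$ and $\zeta\in(0,1)$, and after polynomial-time preprocessing, a randomized algorithm maintains $\|q-z^*\|\le\varepsilon$ throughout any oblivious sequence of $T$ updates with probability at least $1-\zeta$. Its expected work is*

$$O\Big(pT\log(2m)+\frac{\kappa^{3/2}\sqrt p}{\sqrt\alpha}\Big(p+\log\frac{mT}\zeta\Big)\frac{\Gamma\,\mathcal V}\varepsilon\Big).$$

The three theorems are proved in Appendix D. Combining Theorems 5.1, 6.1 and 6.3 with Lemma 4.4 gives the following.

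**Corollary 6.4.** *Fix $\alpha$, $\kappa$ and $p\ge2$ with $\beta>c$. For oblivious sequences of polynomial length, apart from logarithmic overhead per update, the optimal worst-case repair cost is $m^{\gamma+o(1)}\mathcal V/\varepsilon$.*

## 7 CONCLUSION

Matrix-coupled propagation has bounded amplification exactly when $\beta<2\sqrt\kappa/(\kappa+1)$. Above that threshold, the exponent in Equation (2) governs both the most extreme opinion and the cost of repair. Two gaps remain. We have not removed the $o(1)$ from the lower bound in Theorem 1.1(c). For deterministic repair, our bounds leave the exponent between $\gamma$ and $2\gamma$.

## A PROOF FOR SECTION 3

### A.1 Mirror pairs

Both constructions use the following device in $\mathbb R^2$. Let $\omega(\varphi):=(\cos\varphi,\sin\varphi)$, let $O_\varphi$ be rotation by $\varphi$, and let $F:=\operatorname{diag}(1,-1)$. Fix an admissible $W$ and an angle $\theta$. Put $W^+:=W$, $W^-:=FWF$, and

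$$A:=\langle\omega(0),W\omega(0)\rangle,\qquad B:=\langle\omega(\theta),W\omega(\theta)\rangle,\qquad C:=\beta\langle\omega(0),W\omega(\theta)\rangle.$$

Each node is assigned an angle. A *$\pm$ edge* joins a parent of angle $\varphi$ to a child of angle $\varphi\pm\theta$ and has coupling $O_\varphi W^\pm O_\varphi^\top$. Suppose every node's opinion is a multiple of $\omega$ at its own angle.

Consider a node of angle $\varphi$ with multiple $f$. Take one $+$ edge and one $-$ edge at this node, both leading to nodes with multiple $f'$. Their total contribution to the left side of Equation (3) is

$$2(Af-Cf')\,\omega(\varphi)\ \text{ for two children},\qquad 2(Bf-Cf')\,\omega(\varphi)\ \text{ for two parents}. \tag{9}$$

Indeed, reflection in the line through $\omega(\varphi)$ exchanges the two contributions. Their sum is therefore twice the component of either one along $\omega(\varphi)$.

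### A.2 Proof of Lemma 3.1

By padding, we may assume $p=2$. Choose $W$ so that $\omega(0)$ attains equality in Equation (6), and let $\omega(\theta)$ be the direction of $W\omega(0)$. Then $C=\beta|W\omega(0)|=\beta A/c$.

Take a complete tree of height $H$ in which each internal node has $k$ children along $+$ edges and $k$ along $-$ edges. Let $f_0=0$ and $f_h=\alpha+(\beta/c)f_{h-1}$. Assign $z_v=f_h\omega(\varphi)$ to a node of height $h$ and angle $\varphi$, and define $s$ by Equation (3). Then $z=\mathcal Ks$ and $\|z\|=f_H$.

A leaf has $|s_v|=\beta f_1/\alpha\le1$. At an internal node, let $S'$ be the sum of the couplings to its children. By Equation (9), $S'\omega(\varphi)=2kA\omega(\varphi)$, and the children contribute

$$2kA\big(f_h-(\beta/c)f_{h-1}\big)\omega(\varphi)=\alpha S'\omega(\varphi).$$

The root therefore has $s_v=\omega(\varphi)$. An internal node with parent $u$ satisfies

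$$\alpha S_v\big(s_v-\omega(\varphi)\big)=W_{vu}\big(z_v-\alpha\omega(\varphi)-\beta z_u\big).$$

The right side has length at most $2\kappa f_H$, and $S_v\succeq2kI$. Hence $\|s\|\le1+\kappa f_H/(\alpha k)$. □

## B PROOFS FOR SECTION 4

### B.1 Proof of Lemma 4.1

The inequality is immediate if $x=0$ or $y=0$. Compressing $W$ to a plane containing $x$ and $y$ preserves admissibility, and every admissible matrix on that plane extends to $\mathbb R^p$. So we may assume $p=2$.

By symmetry and homogeneity, write $x=e^{t/\nu}\hat x$ and $y=e^{-t/\nu}\hat y$, with $t\ge0$ and unit vectors $\hat x,\hat y$. Set

$$g:=\cosh t,\qquad h:=b\cosh((1-2/\nu)t)\le g,\qquad\lambda:=\langle\hat x,\hat y\rangle.$$

Then $E_{\nu,b}=\operatorname{tr}(WM)$, where

$$M:=e^t\hat x\hat x^\top+e^{-t}\hat y\hat y^\top-h(\hat x\hat y^\top+\hat y\hat x^\top).$$

This matrix has $\operatorname{tr}M=2(g-h\lambda)\ge0$ and $\det M=(1-\lambda^2)(1-h^2)$. It suffices to show, for each fixed $t$, that $\operatorname{tr}(WM)\ge0$ for all $\lambda$ and $W$ exactly when $h^2\le1+c^2\sinh^2t$.

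If $h\le1$, then $M\succeq0$ and both statements hold. Suppose $h>1$. Then $M$ has eigenvalues $\mu_1\ge0\ge\mu_2$, and

$$\min_W\operatorname{tr}(WM)=\mu_1+\kappa\mu_2=\frac{\kappa+1}2\big(\operatorname{tr}M-\bar c(\mu_1-\mu_2)\big).$$

Since $(\mu_1-\mu_2)^2=(\operatorname{tr}M)^2-4\det M$, this minimum is nonnegative exactly when

$$c^2(g-h\lambda)^2\ge\bar c^2(h^2-1)(1-\lambda^2). \tag{10}$$

Now use the identity

$$(g-h\lambda)^2=(g^2-h^2)(1-\lambda^2)+(h-g\lambda)^2.$$

Because $h>1$, we have $t>0$ and $h<g$. The last square thus vanishes at $\lambda=h/g\in(0,1)$. Hence Equation (10) holds for all $\lambda\in[-1,1]$ if and only if $c^2(g^2-h^2)\ge\bar c^2(h^2-1)$. This rearranges to $h^2\le c^2g^2+\bar c^2=1+c^2\sinh^2t$. □

### B.2 Proof of Lemma 4.2

Let $b=b(\nu)$, which is at most one by taking $t=0$. The edge term is affine in its parameter, so Lemma 4.1 gives

$$E_{\nu,\beta}=\frac\beta bE_{\nu,b}+\Big(1-\frac\beta b\Big)E_{\nu,0}\ge\Big(1-\frac\beta b\Big)\big(|x|^\nu+|y|^\nu\big).$$

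Put $X:=\sum_vd_v|z^*_v|^\nu$. Equation (7) and Hölder's inequality yield $(1-\beta/b)X\le\alpha\kappa X^{1-1/\nu}(2m)^{1/\nu}$. □

### B.3 Proof of Lemma 4.3

Write $\sigma:=1-2/\nu$.

(i) The ratio defining $b(\nu)$, divided by $c$, equals

$$\sqrt{1+\frac{\bar c^2}{c^2\cosh^2t}}\cdot\frac{\cosh t}{\cosh\sigma t}.$$

Both factors are at least one. For $t\le\frac14\ln\nu$, the first is $1+\Omega(\nu^{-1/2})$. For $t\ge\frac14\ln\nu$, the logarithm of the second is at least $(2t/\nu)\tanh(\sigma t)=\Omega(\log\nu/\nu)$. Hence $b(\nu)/c\ge1+\Omega(\log\nu/\nu)$.

(ii) Define

$$\psi(t):=\frac1t\operatorname{arccosh}\frac{\sqrt{1+c^2\sinh^2t}}\beta,$$

so that $\inf_{t>0}\psi(t)=1-2\gamma$. Since $\sinh(ct)\le c\sinh t$, we have $\psi\ge c$. Since $\sqrt{1+c^2\sinh^2t}/(\beta\cosh t)\to c/\beta<1$, we have $\psi(t)<1$ for large $t$. This proves the bounds on $\gamma$.

The inequality $\beta\le b(\nu)$ says that $\sigma\le\psi(t)$ for all $t>0$, which is equivalent to $\nu\le1/\gamma$. If $\nu<1/\gamma$, the ratio defining $b(\nu)$ exceeds $\beta$ at every $t\ge0$. It is continuous and tends to infinity, so its infimum also exceeds $\beta$. □

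### B.4 Proof of Lemma 4.4

Let $\nu=1/\gamma>2$, $\|s\|\le1$ and $z=\mathcal Ks$. Lemma 4.2 applies with exponent $\nu_0=\max\{2,\nu-1\}<\nu$. Therefore

$$\sum_vd_v|z_v|^{\nu-1}\le\sum_vd_v\big(1+|z_v|^{\nu_0}\big)=O(m).$$

By Lemmas 4.1 and 4.3, every term on the left of Equation (7) is nonnegative. Each of these terms is thus $O(m)$.

Choose $v$ with $|z_v|=Z:=\|z\|$, and assume $Z>0$. The inner product of Equation (3) with $z_v$ is at least $-\kappa d_vZ$. So for some neighbor $u$, with $x=z_v/Z$, $y=z_u/Z$ and $W=W_{vu}$,

$$a:=\langle x,W(x-\beta y)\rangle\ge-\kappa/Z.$$

Since $|y|\le|x|=1$, the edge term is a convex combination:

$$E_{\nu,\beta}(x,y;W)=(1-|y|^{\nu-2})\,a+|y|^{\nu-2}E_{2,\beta}(x,y;W).$$

Here

$$E_{2,\beta}=\beta\langle x-y,W(x-y)\rangle+\alpha\big(\langle x,Wx\rangle+\langle y,Wy\rangle\big)\ge\alpha. \tag{11}$$

Put $\eta:=\alpha(2\kappa)^{2-\nu}$. If $|y|<1/(2\kappa)$, then $a\ge1/2$, so $E_{\nu,\beta}\ge\alpha/2\ge\eta/2$. Otherwise $E_{\nu,\beta}\ge\eta-\kappa/Z$. Consequently, either $Z\le2\kappa/\eta$ or

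$$\frac\eta2Z^\nu\le E_{\nu,\beta}(z_v,z_u;W)=O(m).$$

In both cases $Z=O(m^\gamma)$. □

## C PROOF FOR SECTION 5

### C.1 Proof of Theorem 5.1

**The edge.** Lemmas 4.1 and 4.3 give nonzero $x,y\in\mathbb R^2$ and an admissible $W$ with $E_{\nu,\beta}(x,y;W)<0$. After exchanging, scaling and rotating, we have $x=\rho\,\omega(0)$ and $y=\omega(\theta)$ with $\rho\ge1$. The inequality is strict, so we may perturb $\theta$ to a multiple of $2\pi/J$, for some integer $J$, with $\theta\notin\pi\mathbb Z$.

Take $A,B,C$ from Appendix A.1. Using Equation (11),

$$E_{\nu,\beta}=(B-C\rho)-\rho^{\nu-1}(C-A\rho)<0<(B-C\rho)-\rho(C-A\rho)=E_{2,\beta}.$$

Subtracting shows that $\rho>1$ and $C>A\rho$. It follows that $B>C\rho$ and

$$\rho^2<R:=\frac{\rho(B-C\rho)}{C-A\rho}<\rho^\nu. \tag{12}$$

Fix an integer $k\ge1$ with $R(1+2^{-k})\le\rho^\nu$.

**The base graph.** Call an integer *round* if it equals $a2^\ell$ for integers $2^k\le a<2^{k+1}$ and $\ell\ge0$. Let $N_0=2^{2k+1}$, and let $N_j$ be the least round integer that is at least $RN_{j-1}$. Write $N_j=a_j2^{\ell_j}$ in this form. Then $\ell_j$ is nondecreasing, $\ell_0=k+1$, and

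$$R\le N_j/N_{j-1}\le R(1+2^{-k})\le\rho^\nu. \tag{13}$$

Create layers $0,\dots,H$ of sizes $n_0=2^{k+1}$ and $n_{j+1}=2^{\ell_j}$. For $0\le j<H$ and $0\le i<N_j$, join node $i\bmod n_j$ of layer $j$ to node $\lfloor i/a_j\rfloor$ of layer $j+1$.

The graph is simple because $a_j\le n_j$. Both $n_j$ and $n_{j+1}$ divide $N_j$. Hence every node of layer $j$ has $N_j/n_j$ children, and every node of layer $j+1$ has $a_j=N_j/n_{j+1}$ parents. By Equation (13), all degrees are at most $2^{k+1}(1+\rho^\nu)$.

**The instance.** Replace each node $v$ by $J$ nodes $(v,\varphi)$, one for each multiple $\varphi$ of $2\pi/J$ modulo $2\pi$. For each base edge from a parent $v$ to a child $v'$, and each $\varphi$, join $(v,\varphi)$ to $(v',\varphi\pm\theta)$ by a $\pm$ edge. The new graph is simple because $\theta\notin\pi\mathbb Z$. Degrees double, and the number of edges is $2J\sum_{j<H}N_j=O(\rho^{\nu H})$.

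Set $s_{(v,\varphi)}=\omega(\varphi)$ in layer $H$ and $s=0$ elsewhere.

**The equilibrium.** We look for a solution with $z_{(v,\varphi)}=f_j\omega(\varphi)$ in layer $j$. The edges at each node form mirror pairs. By Equation (9), after multiplying by $n_j/2$, Equation (3) becomes

$$\begin{aligned}
N_0(Af_0-Cf_1)&=0,\\
N_j(Af_j-Cf_{j+1})+N_{j-1}(Bf_j-Cf_{j-1})&=0\qquad(0<j<H),\\
N_{H-1}(Bf_H-Cf_{H-1})&=\alpha N_{H-1}B.
\end{aligned}$$

The matrix of this system is symmetric, with quadratic form $\sum_{j<H}N_j(Af_j^2-2Cf_jf_{j+1}+Bf_{j+1}^2)$. It is positive definite because $C^2\le\beta^2AB<AB$. Its off-diagonal entries are nonpositive, so its inverse is entrywise nonnegative. The system therefore has a solution $f\ge0$, which by uniqueness gives the equilibrium.

We claim that $f_{j+1}\le f_j/\rho$ for all $j<H$. For $j=0$, this follows from $C>A\rho$. If $f_{j-1}\ge\rho f_j$, then Equations (12) and (13), together with $B>C\rho$, give

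$$Cf_{j+1}=Af_j+\frac{N_{j-1}}{N_j}(Bf_j-Cf_{j-1})\le\Big(A+\frac{B-C\rho}R\Big)f_j=\frac C\rho f_j.$$

This proves the claim. The last equation of the system gives $f_H\ge\alpha$, so $\Gamma\ge f_0\ge\alpha\rho^H$. Taking the largest $H$ for which the instance has at most $m$ edges proves the theorem. A connected instance is obtained by keeping the component of any node in layer $0$. □

## D PROOFS FOR SECTION 6

### D.1 Proof of Theorem 6.1

Choose $i$ and a unit vector $\Delta$ attaining equality in Equation (8). Then $\sum_v|\delta_v|\ge\Gamma d_i/(\kappa D)$. Sort the lengths $|\delta_v|$ as $l_1\ge\dots\ge l_n$. Since $\sum_{j\le n}1/j\le1+\ln n$, some $j$ satisfies

$$j\,l_j\ge\frac{\Gamma d_i}{\kappa D(1+\ln n)}.$$

Let $\lambda=3\varepsilon/l_j$, and alternate the updates $(i,\lambda\Delta)$ and $(i,-\lambda\Delta)$. Each update moves at least $j$ equilibrium opinions by $3\varepsilon$ or more, so their estimates must change. Since $\mathcal V=3\varepsilon d_iT/l_j$, the total of $jT$ changes is at least the stated bound. Finally, Equation (5) gives $l_j\le\sqrt{\kappa d_i}$, so $\mathcal V\ge3\varepsilon T/\sqrt\kappa$. □

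### D.2 Proof of Theorem 6.2

Let $x:=z^*-q$. The invariant is equivalent to $\mathcal Lx=\alpha\mathcal Sr$, which updates and pushes preserve by substitution. When pushing stops, $\|x\|=\|\mathcal Kr\|\le\Gamma\tau$.

We use the classical Gauss–Seidel energy $\Phi:=\langle x,\mathcal Lx\rangle\ge0$, which is initially zero. A push at $u$ subtracts $\alpha\xi$ from $x_u$. It therefore decreases $\Phi$ by

$$2\alpha\langle\xi,(\mathcal Lx)_u\rangle-\alpha^2\langle\xi,S_u\xi\rangle=\alpha^2\langle\xi,S_u\xi\rangle>\alpha^2\tau^2d_u.$$

In particular, pushing always stops.

A piece $(i,\Delta)$ with $|\Delta|\le\tau$ arrives when $\|x\|\le\Gamma\tau$. It adds $\delta$ to $x$, where $\|\delta\|\le\Gamma\tau$ and $\mathcal L\delta$ has the single nonzero block $\alpha S_i\Delta$. Hence it increases $\Phi$ by

$$\alpha\langle2x_i+\delta_i,S_i\Delta\rangle\le3\alpha\kappa\Gamma\tau\,d_i|\Delta|.$$

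Summing over pieces and dividing by $\alpha^2\tau^2$ proves the bound. □

### D.3 Proof of Theorem 6.3

Split each update into $p$ single-coordinate updates. This increases the variation by a factor of at most $\sqrt p$. Set

$$\Lambda:=\sqrt p+\sqrt{2\ln(7mpT/\zeta)},\qquad\sigma_0:=\varepsilon\sqrt\alpha/\Lambda.$$

By Gaussian concentration, a standard Gaussian vector in $\mathbb R^p$ has length above $\Lambda$ with probability at most $\zeta/(7mpT)$.

**Invariant.** A *site* is a node or an edge. Node $v$ stores $q_v$, whose target is $z_v^*$. Edge $e=uv$ stores $y_e$, whose target is $(z_u^*+z_v^*)/2$. Let $X_w$ be the stored value minus the target at site $w$. We keep $X$ distributed with density proportional to $\exp(-U(X)/(2\sigma_0^2))$, where

$$U(X):=\sum_v\sum_{e\ni v}\Big(\alpha\langle X_v,W_eX_v\rangle+2\beta\langle X_v-X_e,W_e(X_v-X_e)\rangle\Big).$$

Preprocessing draws the initial state from this law. Put $P_v:=(1+\beta)S_v$ and $P_e:=4\beta W_e$. Completing squares gives three facts.

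1. Given the edge errors, the node errors are independent Gaussians with means $\frac{2\beta}{1+\beta}S_v^{-1}\sum_{e\ni v}W_eX_e$ and covariances $\sigma_0^2P_v^{-1}$.
2. Given the node errors, the edge errors are independent Gaussians with means $(X_u+X_v)/2$ and covariances $\sigma_0^2P_e^{-1}$.
3. By Equation (4), the node errors have joint law $N(0,\sigma_0^2\mathcal L^{-1})$.

Since $\mathcal L\succeq\alpha I$, the third fact gives $\Pr(|X_v|>\varepsilon)\le\zeta/(7mpT)$.

**Reflection.** Let $g$ have the standard Gaussian density $\phi$, and fix $h\in\mathbb R^p$. Set $g'=-g$ with probability

$$\pi(g,h):=\Big(1-\frac{\phi(g-h)}{\phi(g)}\Big)_+,$$

and set $g'=g-h$ otherwise. The density of $g'$ at $x$ is

$$\min\{\phi(x+h),\phi(x)\}+\big(\phi(x)-\phi(x+h)\big)_+=\phi(x).$$

So $g'$ is again standard Gaussian. Also $\pi(g,h)\le\min\{1,|g||h|+|h|^2/2\}$. Therefore

$$\pi(g,h)\le\min\{1,2\Lambda|h|\}\qquad\text{whenever }|g|\le\Lambda. \tag{14}$$

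**Ideal update.** An update moves the target of each site $w$ by $\delta_w$, where $\delta_e=(\delta_u+\delta_v)/2$ for $e=uv$. Put $h_w:=P_w^{1/2}\delta_w/\sigma_0$. We move the node targets in a first phase and the edge targets in a second.

At the start of its phase, let $R_w$ be $X_w$ minus its conditional mean, and let $g_w:=P_w^{1/2}R_w/\sigma_0$. Independently for each site in the phase, with probability $\pi(g_w,h_w)$, add $\delta_w-2R_w$ to the stored value. Relative to the new target, this turns $g_w$ into $-g_w$. Leaving the value unchanged turns $g_w$ into $g_w-h_w$. The updates are oblivious, so $h_w$ is fixed. By facts 1 and 2, each phase preserves the law of $X$.

The vectors $R_w$ can be computed without knowing $z^*$. Maintain the sums $Y_v:=\sum_{e\ni v}W_ey_e$, at constant cost per change of $y_e$. By Equation (1),

$$R_v=q_v-\frac{\alpha s_v+2\beta S_v^{-1}Y_v}{1+\beta},\qquad R_e=y_e+\delta_e-\frac{q_u+q_v}2.$$

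The first formula uses $s$ before the update, and the second uses $q$ after the first phase. With $\mathcal K$ and the local matrices precomputed, processing one site costs $O(1)$.

**Implemented update.** Mark each site independently with probability $\pi_w:=\min\{1,2\Lambda|h_w|\}$. Process only marked sites, changing each with probability $\min\{1,\pi(g_w,h_w)/\pi_w\}$. By Equation (14), this process can be coupled to agree with the ideal one unless some $|g_w|$ exceeds $\Lambda$ in the ideal process. There are at most $(n+m)pT\le3mpT$ such events. There are also at most $n(T+1)\le4mT$ events $|X_v|>\varepsilon$. A union bound proves correctness.

**Work.** For an update of a given coordinate at a given node, the order of the sites by $|h_w|$ does not depend on the size of the update. Precompute these $np$ decreasing orders.

Marks are generated by sorted subset sampling (Bringmann & Panagiotou, 2012). In each block of ranks $[2^j,2^{j+1})$, generate candidates by geometric skips at the block's largest probability, then thin them to the required probabilities. By monotonicity, the expected cost is $O(\log(2m)+\sum_w\pi_w)$.

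Finally, $P_v\preceq2\kappa d_vI$ and $P_e\preceq4\kappa I$. Equation (8) thus gives

$$\sum_w\pi_w\le\frac{6\Lambda\sqrt\kappa}{\sigma_0}\sum_vd_v|\delta_v|\le\frac{6\Lambda^2\kappa^{3/2}\Gamma}{\varepsilon\sqrt\alpha}\,d_i|\Delta|.$$

Summing over the $pT$ single-coordinate updates and using $\Lambda^2=O(p+\log(mT/\zeta))$ proves the theorem. □
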